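# Sharp Limits on the Efficiency Gain from Confounded Real-World Data under Pooled Censoring Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Yang, Wang and Liu (2025) estimate a linear heterogeneous treatment effect (HTE) on log survival time from a randomized controlled trial (RCT) and possibly confounded real-world data (RWD). They use Kaplan–Meier weights from the pooled sample, and prove that the RWD cannot increase the asymptotic variance when there is no censoring. We find the best guarantee that remains under censoring. We assume bounded data, constant error variance, independent continuous censoring, and known sets of relevant covariates of fixed size.

Let $\kappa<1$ be a lower bound on the probability of complete follow-up, and let $\lambda_1$ be the smallest eigenvalue of the uncensored RWD information relative to the RCT information. For a 1:1 trial, consider all estimators that are regular under Stute's censoring conditions for the pooled sample. Their best worst-case variance ratio to the RCT-only estimator is exactly
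$$\{2\kappa/(1+\kappa)+\kappa\lambda_1\}^{-1}.$$
This exceeds one as soon as a single effect modifier is confounded. We also obtain the exact worst-case excess mean squared error of the original estimator, and bounds for each fixed error distribution when all effect modifiers are confounded.

## 1. Introduction

RCTs identify the HTE but are seldom large enough to estimate it precisely. RWD are plentiful but may be confounded. A common way to combine them is to describe the bias of the RWD by a confounding function, which the RCT identifies (Kallus et al., 2018; Wu and Yang, 2022).

Much of the appeal of this approach comes from theorems saying that integration cannot hurt. For uncensored outcomes, Yang et al. (2020) showed that the integrative precision is the RCT-only precision plus a positive semidefinite matrix. Mao et al. (2025) proved a variance inequality for restricted mean survival, assuming conditionally independent censoring within the RCT and treating the nuisance functions as known. Xu et al. (2026) proved a general inequality between efficiency bounds when sources share conditional functionals.

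Ye et al. (2025) combine the R-learner (Nie and Wager, 2021) with the weights of Stute (1993). They compute one set of weights from both sources, which requires no regression model for censoring. Their Theorem 3.5 establishes the efficiency gain in the absence of censoring. For censored data, their Remark 3.2 gives a sufficient matrix condition and leaves its general validity open, although their introduction and conclusion state the guarantee without restriction.

Two known effects suggest caution. Estimating censoring weights reduces variance (Robins and Rotnitzky, 1992), and finer stratification reduces it further (Overgaard, 2024, Observation 2(d)). Also, adding noisier observations can make least squares worse (Meng and Xie, 2014). Both effects concern particular estimators, and Kaplan–Meier integrals with covariates need not be efficient (Gerds et al., 2017). Neither tells us how large the loss can be, or whether a better estimator would avoid it under the same assumptions.

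In this paper we answer both questions, under conditions (H1)–(H4) below.

- First, on every contrast for which the uncensored theorem gives equality, censoring reverses the inequality.
- Secondly, and mainly, we prove a lower bound for all estimators that are regular under the pooled censoring conditions, and construct an estimator that attains it. This gives a necessary and sufficient condition for the guarantee to be achievable in that class. The bound also covers the usual pooled-weight estimators under fully independent censoring, whatever their loss function.
- Thirdly, we compute the worst-case excess mean squared error of the original estimator and, when some effect modifier is confounded, of the best regular estimator.
- Lastly, we treat a prescribed error distribution when all effect modifiers are confounded. The loss is not peculiar to extreme error laws.

Section 2 introduces the model and the estimators. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

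## 2. Methods

All times are on the log scale. Let $Y$ be the failure time, $C$ the censoring time, $T=\min(Y,C)$ and $\delta=I(Y\le C)$. Let $X$ be the covariates including an intercept, $A$ the binary treatment, and $S$ the source, with $S=1$ for the RCT. Put $Z=(X,A,S)$, $e=E(A\mid X,S)$ and $\mu=E(Y\mid X,S)$. We observe $n$ independent copies of $(Z,T,\delta)$.

Write $G$ for the distribution function of $C$, $W=1/(1-G)$, and $\tau_F$ for the upper endpoint of $Y$. Fix $\kappa\in(0,1)$ and index sets $\mathcal D_1,\mathcal D_2$ with $d=|\mathcal D_1|\ge1$. The model $\mathcal M$ consists of the laws that satisfy the following conditions.

**(H1)** $X$ and $Y$ are bounded, and
$$Y=\mu_0(X,S)+AX_{\mathcal D_1}^\top\alpha+A(1-S)X_{\mathcal D_2}^\top\beta+\epsilon,\qquad E(\epsilon\mid Z)=0.$$
The matrix $E\{I(S=s)(A-e)^2XX^\top\}$ is nonsingular for $s=0,1$.

**(H2)** $C$ is independent of $Y$, and $\Pr(\delta=1\mid Z,Y)=\Pr(\delta=1\mid Y)$. Moreover, $G$ is continuous and $\Pr(C>\tau_F)\ge\kappa$.

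**Remark 2.1.** Here $\alpha$ describes the HTE and $\beta$ the confounding function. We call the effect modifiers in $\mathcal D_1\cap\mathcal D_2$ *confounded*. The first sentence of (H2) states Stute's two conditions for the pooled sample. Ye et al. display the second, and the first is a hypothesis of the theorems of Stute that they use.

Every law in $\mathcal M$ is compatible with their causal assumptions. In the RCT, draw the missing potential outcome from the conditional law in the other arm. In the RWD, put $Y(a)=Y+(a-A)X_{\mathcal D_1}^\top\alpha$.

The pooled weights are $w_i=\delta_i/[n\{1-\widehat G(T_i-)\}]$, where $\widehat G$ is the Kaplan–Meier estimator of $G$ (Satten and Datta, 2001). Given nuisance estimates $\hat\mu,\hat e$, let $\hat\alpha$ be the $\alpha$-part of the minimizer of
$$\sum_{i=1}^n w_i\big[T_i-\hat\mu_i-(A_i-\hat e_i)\{X_{i\mathcal D_1}^\top\alpha+(1-S_i)X_{i\mathcal D_2}^\top\beta\}\big]^2.\tag{1}$$
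Let $\hat\alpha^{rct}$ be the same estimator computed, weights included, from the RCT alone. These are the oracle estimators whose limits appear in Theorems 3.3 and 3.4 of Ye et al. Denote their asymptotic covariances, both under $\sqrt n$ scaling, by $V_{int}$ and $V_{rct}$.

Let $R$ be the residual from the population regression of $X_{\mathcal D_1}$ on $X_{\mathcal D_2}$ with weight $(1-S)(A-e)^2$. Define
$$\phi_1=S(A-e)X_{\mathcal D_1}\epsilon,\qquad \phi_0=(1-S)(A-e)R\epsilon,$$
$$B=E\{S(A-e)^2X_{\mathcal D_1}X_{\mathcal D_1}^\top\},\qquad J=E\{(1-S)(A-e)^2RR^\top\},$$
$$H=B^{-1}E\{\phi_1\phi_1^\top W(Y)\}B^{-1}.$$
Let $\widehat B,\widehat J,\widehat H$ be their $w_i$-weighted sample versions, using fitted residuals and replacing $W(Y_i)$ by $\min(nw_i,1/\kappa)$.

We need two further estimators. Let $\hat\alpha^{(0)}$ minimize the RCT terms of (1), still with pooled weights. For $a\in\mathbb R$, put
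$$\tilde\alpha=\hat\alpha^{(0)}+\kappa(\widehat H^{-1}+\kappa\widehat J)^{-1}(\widehat B+\widehat J)(\hat\alpha-\hat\alpha^{(0)}),\tag{2}$$
$$\hat\alpha^{(a)}=\hat\alpha^{(0)}+a\widehat B^{-1}\sum_{i=1}^n(n^{-1}-w_i)S_i(A_i-\hat e_i)X_{i\mathcal D_1}.\tag{3}$$
The first combines the sources by precision weighting. The second adds an augmentation term in the manner of Robins and Rotnitzky (1992).

## 3. Theoretical properties

Let $0\le\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $B^{-1}J$. By (H1), $Jb=0$ exactly when $b$ is supported on $\mathcal D_1\cap\mathcal D_2$. Hence $\lambda_1=0$ if and only if some effect modifier is confounded.

Fix $\omega\in[1/2,1]$. We compare estimators under two further conditions.

**(H3)** $C$ is independent of $(Z,Y)$, $\operatorname{Var}(\epsilon\mid Z)=1$, and $1-\omega\le e(X,1)\le\omega$.

**(H4)** $\hat\mu$ and $\hat e$ are cross-fitted over a fixed number of folds, with supremum-norm errors $o_p(n^{-1/4})$.

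Let $\mathcal P=\mathcal P(\kappa,\omega,\lambda)$ contain all laws satisfying (H1)–(H3), with any covariates and index sets, whose eigenvalues are $\lambda=(\lambda_1,\dots,\lambda_d)$. Put
$$c=\omega(1-\kappa)/\kappa .$$

**Remark 3.1.** A 1:1 trial has $\omega=1/2$, while $\omega=1$ leaves the allocation unrestricted. The uncensored theorem of Ye et al. also uses unit error variance. It amounts to the identity
$$V_{int}^{-1}=V_{rct}^{-1}+J,\qquad V_{rct}^{-1}=B.\tag{4}$$
Condition (H4) is their nuisance rate, with cross-fitting so that exactly $n$ observations are used. We assume it whenever we discuss the estimators of Section 2. The lower bounds for regular estimators do not need it.

A *path* through $P$ is a family $dP_\theta=(1+\theta^\top s)\,dP$, for $\theta$ near zero and bounded $s(Z,Y,C)$, that stays in $\mathcal M$ and preserves the marginal laws of $Z$ and $C$. An estimator $\check\alpha$ is *regular* at $P$ if $\sqrt n\{\check\alpha-\alpha(P_{\theta/\sqrt n})\}$ has the same limit law under $P_{\theta/\sqrt n}$ for every path and every $\theta$. Write $V$ for the second-moment matrix of this limit, and define
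$$\rho(V)=\max_{q\ne0}\frac{q^\top Vq}{q^\top V_{rct}q},\qquad \rho^*(P)=\inf_{\check\alpha\text{ regular at }P}\rho(V).$$

**Proposition 3.1 (Pooled estimators are regular).** *Let $P\in\mathcal P$. Suppose an estimator is asymptotically linear at $P$ with influence function*
$$\xi=\xi_1(Z,\delta,\delta T)+\xi_2(T,\delta),\qquad \xi_1,\xi_2\in L^2(P).\tag{5}$$
*If it is regular along the paths on which $C$ is independent of $(Z,Y)$, then it is regular. In particular, $\hat\alpha$, $\tilde\alpha$ and $\hat\alpha^{(a)}$ are regular.*

**Remark 3.2.** The form (5) arises when censoring times enter smooth estimating equations only through the pooled $\widehat G$. It allows other losses, covariate-dependent weights, the synthetic responses of Koul et al. (1981), and use of the covariates of censored patients. For such estimators our lower bounds hold even if censoring is known to be fully independent.

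By contrast, $\hat\alpha^{rct}$ need not be regular. It relies on independence of $C$ and $Y$ within the RCT, which (H2) does not imply. This is why a lower bound can exceed $V_{rct}$.

Put $\bar F(t)=\Pr(Y>t)$, $\bar F_1(t)=\Pr(Y>t,S=1)$ and $m(t)=E\{\phi_1I(Y>t)\}$. Integrals in $t$ run over $t\le\tau_F$, and integrands are zero when the relevant risk set is empty.

**Theorem 3.1 (Reversal).** *Let $P\in\mathcal P$ and $q=Bb$, where $b$ is supported on $\mathcal D_1\cap\mathcal D_2$. Then*
$$q^\top(V_{int}-V_{rct})q=\int\{b^\top m(t)\}^2\Big\{\frac1{\bar F_1(t)}-\frac1{\bar F(t)}\Big\}\,dW(t)\ \ge 0.\tag{6}$$
*The inequality is strict if all of the following hold: $\epsilon$ is independent of $Z$; $q^\top\alpha\ne0$; $G$ is strictly increasing between the endpoints of $Y$ in the RCT; and the upper endpoint of $Y$ in the RWD is at least that in the RCT.*

These are exactly the contrasts for which (4) gives equal variances. Once the influence function is identified, the sign in (6) is an instance of the observation of Overgaard (2024). The next theorem shows that a different regular estimator cannot remove the loss.

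**Theorem 3.2 (Lower bound).** *For every $\kappa,\omega,\lambda$, every $r\in(0,1)$ and every $\varepsilon>0$, there is $P\in\mathcal P$, with $\Pr(S=1)=r$ and $\epsilon$ independent of $Z$, at which every regular estimator satisfies*
$$V_{11}\ge\Big\{\Big(\frac1{1+c}+\kappa\lambda_1\Big)^{-1}-\varepsilon\Big\}(V_{rct})_{11}.$$
*The estimator may know $\mathcal D_1$, $\mathcal D_2$, $G$ and the law of $Z$.*

**Theorem 3.3 (Optimal efficiency guarantee).** *For every $P\in\mathcal P$, the asymptotic covariance $\widetilde V$ of $\tilde\alpha$ satisfies*
$$\widetilde V^{-1}\succeq\frac1{1+c}V_{rct}^{-1}+\kappa J.\tag{7}$$
*Moreover,*
$$\sup_{P\in\mathcal P}\rho^*(P)=\Big(\frac1{1+c}+\kappa\lambda_1\Big)^{-1}.\tag{8}$$
*A regular estimator with $V\preceq V_{rct}$ exists at every $P\in\mathcal P$ if and only if $\kappa\lambda_1\ge c/(1+c)$.*

**Remark 3.3.** Inequality (7) is the censored counterpart of (4). Neither coefficient can be increased, as (8) shows with $d=1$ and $\lambda_1=0$ or $\lambda_1\to\infty$. For a 1:1 trial, the condition for no loss is
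$$\lambda_1\ge\frac{1-\kappa}{\kappa(1+\kappa)}.$$
With one confounded effect modifier it fails for every $\kappa<1$, however large the RWD are.

We next consider $\mathcal E(V)=\operatorname{tr}\{B(V-V_{rct})\}$. This is the asymptotic excess mean squared error of the fitted HTE over the RCT population, weighted by $e(1-e)$.

**Theorem 3.4 (Mean squared error).** *For every $\kappa,\omega,\lambda$,*
$$\sup_{P\in\mathcal P}\mathcal E(V_{int})=\frac c{(1+\lambda_1)^2}+\sum_{j=1}^d\frac{\lambda_j(\kappa^{-1}-2-\lambda_j)}{(1+\lambda_j)^2}.\tag{9}$$
*If $\lambda_1=0$, then*
$$\sup_{P\in\mathcal P}\ \inf_{\check\alpha\text{ regular at }P}\mathcal E(V)=\sup_{P\in\mathcal P}\mathcal E(\widetilde V)=c-\sum_{j=1}^d\frac{\kappa\lambda_j}{1+\kappa\lambda_j}.\tag{10}$$

**Remark 3.4.** For $\kappa\ge1/2$, (9) is at most $c$ for every $d$. For $\kappa<1/2$, each unconfounded effect modifier can add $(1-2\kappa)^2/\{4\kappa(1-\kappa)\}$, attained at $\lambda_j=1-2\kappa$. The excess can then grow linearly in $d$. This part of the loss is the familiar cost of ignoring unequal variances. By (10), reweighting removes it, while the term $c$ remains.

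Finally, fix a bounded error law with mean zero and variance one. Define
$$k_x(a)=E\{(\epsilon-a)^2I(\epsilon>x)\},\qquad u(x)=\min_ak_x(a),\qquad \Gamma_c(a)=\sup_x\frac{1+c\,k_x(a)}{1+c\,u(x)}.$$

**Theorem 3.5 (Prescribed error law).** *Let $\mathcal P_\epsilon$ consist of the laws in $\mathcal P(\kappa,\omega,0)$ under which $\epsilon$ is independent of $Z$ and has the given law. Thus all effect modifiers are confounded. Then*
$$\sup_{P\in\mathcal P_\epsilon}\rho(V_{int})=\Gamma_c(0),\tag{11}$$
$$\min_a\Gamma_c(a)\ \le\ \sup_{P\in\mathcal P_\epsilon}\rho^*(P)\ \le\ \min_a\Gamma_{c/\omega}(a).\tag{12}$$
*The estimator $\hat\alpha^{(a)}$, with $a$ minimizing $\Gamma_{c/\omega}$, satisfies the upper bound. The two bounds in (12) coincide when $\omega=1$.*

**Remark 3.5 (Separate weights).** Suppose the weights are computed within each source and multiplied by that source's share of the sample. Lemma A.1, applied to each source, shows that the two score sums are asymptotically independent, with covariances $BV_{rct}B$ and at most $J/\kappa$. Using a consistent estimate of $V_{rct}$ in place of $\widehat H$ in (2) then gives $V^{-1}\succeq V_{rct}^{-1}+\kappa J$. This restores the guarantee, at the price of assuming Stute's conditions within each source.

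## 4. Examples

### 4.1 A constant treatment effect

Let $X=1$, $e=1/2$ and $\epsilon=\pm1$, and let the intercept be confounded. Put $Y=A-1+\epsilon$ in the RCT, and take $Y\ge1$ in the RWD. Let $C$ fall in $(0,1)$ with probability $1-\kappa$, and beyond $\tau_F$ otherwise. With $r=\Pr(S=1)$, (6) gives
$$\frac{V_{int}}{V_{rct}}=1+\frac{1-\kappa}{\kappa}\cdot\frac{1-r}{4-3r}.$$
For $r=\kappa=0.2$, only 20% of the RCT is censored, yet integration multiplies the variance by $33/17$.

For this error law in general, $\Gamma_c(a)=1+\max\{ca^2/(1+c),\,c(1-a)^2/2\}$. Hence
$$\Gamma_c(0)=1+c/2,\qquad \min_a\Gamma_c(a)=1+\frac{c}{(\sqrt2+\sqrt{1+c})^2}<2.$$
The worst-case ratio for $\hat\alpha$ is unbounded as $\kappa\to0$, whereas the correction (3) keeps it below two.

### 4.2 Normal errors

The normal law is unbounded, but its function $\Gamma_c$ is the limit of those of its standardized truncations, to which Theorem 3.5 applies. For a 1:1 trial with $\kappa=0.1$, numerical evaluation gives $\Gamma_c(0)\approx2.5$ and $\min_a\Gamma_c(a)\approx1.4$. As $c\to\infty$,
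$$\Gamma_c(0)\sim4\log^2c,\qquad \min_a\Gamma_c(a)\sim4(\sqrt2-1)^4\log^2c.\tag{13}$$
In this limit the best regular estimator improves on $\hat\alpha$ by the factor $(1+\sqrt2)^4$, but its loss is still unbounded. The Appendix proves (13).

## 5. Conclusion

Under the pooled censoring conditions, the identity (4) must be replaced by (7), whose constants no regular estimator can improve. When independent censoring within each source is credible, Remark 3.5 gives a simple remedy.

Theorems 3.2–3.5 describe worst cases, and integration can still help considerably at a particular law. Our results concern oracle variances with fixed index sets and do not account for selection errors. We have not closed the gap in (12) for $\omega<1$.

## Appendix A: technical details for Sections 3 and 4

Put $K=1/\kappa$ and $\widetilde E_nf=\sum_iw_if(Z_i,T_i)$. Define the censoring martingale
$$M(t)=(1-\delta)I(T\le t)-\int_{-\infty}^tI(T\ge v)\,\frac{dW(v)}{W(v)}.$$
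Also define
$$D(t)=\bar F_1(t)\operatorname{Var}(\phi_1\mid Y>t,S=1),\qquad \Delta=\int\frac{mm^\top}{\bar F_1}\,dW.$$
Note that $\int dW\le K-1$.

**Lemma A.1.** *Let $P\in\mathcal P$. For bounded $f(Z,Y)$ with mean zero, $\widetilde E_nf$ is asymptotically linear with influence function*
$$\xi_f=\delta W(T)f+\int E(f\mid Y>t)W\,dM=f-\int\{f-E(f\mid Y>t)\}W\,dM.\tag{14}$$
*With $m_f(t)=E\{fI(Y>t)\}$, its covariance is*
$$Eff^\top+\int\bar F\operatorname{Var}(f\mid Y>t)\,dW=E\{ff^\top W(Y)\}-\int\frac{m_fm_f^\top}{\bar F}\,dW.\tag{15}$$
*Under (H4), $\widehat B,\widehat J,\widehat H$ are consistent. The estimators $\hat\alpha$ and $\hat\alpha^{(0)}$ have influence functions $(B+J)^{-1}\xi_{\phi_1+\phi_0}$ and $B^{-1}\xi_{\phi_1}$, and*
$$BV_{rct}B=B+\int D\,dW=BHB-\Delta.\tag{16}$$

*Proof.* The first form of (14) is the representation of Stute (1996), written for continuous $G$. His integrability conditions hold because $f$ and $W(Y)$ are bounded and $E\{\bar F(Y-)^{-1/2}\}\le2$. The second form uses $\delta W(T)=1-\int W\,dM$. Given $(Z,Y)$, the process $M$ is a martingale, and its isometry yields (15). Compare Corollary 1 of Overgaard (2024).

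To handle the nuisance estimates, we show that
$$\sum_i|w_i-\delta_iW(T_i)/n|=O_p(n^{-1/3}).\tag{17}$$
Let $t_n$ be a $(1-n^{-1/3})$-quantile of $T$. With probability tending to one, at least $n^{2/3}/2$ patients are at risk at $t_n$. While the risk set is nonempty, $(1-\widehat G)W-1$ is a martingale (Fleming and Harrington, 1991, Section 3.2). On the preceding event its predictable variation at $t_n$ is at most $2K^2n^{-2/3}\log K$. Lenglart's inequality gives $\sup_{t\le t_n}|\widehat G-G|=O_p(n^{-1/3})$, which handles the terms with $T_i\le t_n$.

Beyond $t_n$, the weights $w_i$ have total mass at most $n^{-1}\#\{T_i>t_n\}/\{1-\widehat G(t_n)\}$. The weights $\delta_iW(T_i)/n$ have total mass at most $Kn^{-1}\#\{T_i>t_n\}$. Both are $O_p(n^{-1/3})$, proving (17).

Let $U$ stack $X_{\mathcal D_1}$ and $(1-S)X_{\mathcal D_2}$, and let $\vartheta$ stack $\alpha$ and $\beta$. Replacing $(\mu,e)$ by $(\hat\mu,\hat e)$ changes the score $(A-e)U\epsilon$ by a function of supremum norm $o_p(n^{-1/4})$. Given the training folds, the mean of this change is
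$$E[(e-\hat e)U\{\mu-\hat\mu+(\hat e-e)U^\top\vartheta\}]=o_p(n^{-1/2}).$$
By (17) and Chebyshev's inequality within each fold, its weighted sum is $o_p(n^{-1/2})$. Consistency of the matrices also follows from (17), since $x\min(x,K)$ is Lipschitz on $[0,\infty)$.

Solving the normal equations and eliminating $\beta$ gives the two influence functions. Applying the same argument and (15) conditionally on $S=1$, and rescaling by $\Pr(S=1)$, gives (16). ∎

Consequently, $\tilde\alpha$ has influence function $\xi_f$ with
$$f=(H^{-1}+\kappa J)^{-1}(H^{-1}B^{-1}\phi_1+\kappa\phi_0).\tag{18}$$
By (17) and Chebyshev's inequality, $\hat e$ may also be replaced by $e$ in the sum in (3). So $\hat\alpha^{(a)}$ has influence function
$$B^{-1}\big\{\xi_{f_a}+aS(A-e)X_{\mathcal D_1}\big\}=B^{-1}\Big[\phi_1-\int\{f_a-E(f_a\mid Y>t)\}W\,dM\Big],\tag{19}$$
where $f_a=S(A-e)X_{\mathcal D_1}(\epsilon-a)$.

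**Lemma A.2.** *For $P\in\mathcal P$, we have $\operatorname{tr}(B^{-1}\Delta)\le c$ and $B^{-1}\preceq V_{rct}\preceq H\preceq(1+c)V_{rct}$.*

*Proof.* Take $b$ with $b^\top Bb=1$ and put $h=S(A-e)b^\top X_{\mathcal D_1}$, so that $Eh^2=1$. Given $X$ and $S=1$, the two arms give $h$ opposite signs and carry shares $1-e$ and $e$ of its second moment. Hence the positive and negative parts satisfy $Eh_\pm^2\le\omega$.

Let $\psi_t=E\{\epsilon I(Y>t)\mid Z\}$. It is nonnegative, because it integrates a mean-zero variable over an upper tail. If $b^\top m(t)\ge0$, then $b^\top m(t)\le E(h_+\psi_t)$, and the Cauchy–Schwarz inequality gives
$$\frac{\{b^\top m(t)\}^2}{\bar F_1(t)}\le E\Big\{h_+^2\,\frac{\psi_t^2}{\Pr(Y>t\mid Z)}\Big\}.\tag{20}$$
Otherwise (20) holds with $h_-$. Since $\psi_t^2\le\Pr(Y>t\mid Z)$, maximizing over $b$ gives $m^\top B^{-1}m/\bar F_1\le\omega$.

Integrating gives the trace bound, and therefore $\Delta\preceq cB$. The matrix inequalities now follow from (16). ∎

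The next lemma supplies all the lower bounds.

**Lemma A.3.** *Fix $\kappa,\omega,\lambda,r$ and a bounded error law with mean zero and variance one. Let $\nu$ be an atomless probability measure with compact support in $(-\infty,t^*]$, where $\Pr(\epsilon>t^*)>0$. Put*
$$g(a)=1+c\int k_x(a)\,d\nu(x),\qquad g_*=\min_ag(a),\qquad g_r=1+c\int u\,d\nu.$$
*There is a sequence of laws in $\mathcal P$, with $\Pr(S=1)=r$, errors of the given law independent of $Z$, and $B$ a multiple of the identity, along which*
$$BV_{rct}\to\operatorname{diag}(g_r,1,\dots,1),\tag{21}$$
$$BV_{int}\to\operatorname{diag}\Big\{\frac{g(0)+K\lambda_1}{(1+\lambda_1)^2},\frac{1+K\lambda_2}{(1+\lambda_2)^2},\dots,\frac{1+K\lambda_d}{(1+\lambda_d)^2}\Big\}.\tag{22}$$
*At each of these laws every regular estimator has $V\succeq\mathcal I^{-1}$, for matrices $\mathcal I$ satisfying*
$$B^{-1}\mathcal I\to\operatorname{diag}(g_*^{-1}+\kappa\lambda_1,\,1+\kappa\lambda_2,\dots,1+\kappa\lambda_d).\tag{23}$$

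*Proof.* The limits are continuous in $c$, so the case $\omega=1$ follows by letting $\omega\uparrow1$. Assume $\omega<1$.

*Step 1: the laws.* Choose $x_0$ so that $|\epsilon|<x_0$ and $\nu$ is supported in $(-x_0,x_0)$. Let $L\in\{0,\dots,d\}$ be a stratum label, and set
$$X=(1,I(L=1),\dots,I(L=d)),\qquad \mathcal D_1=\{1,\dots,d\},\qquad \mathcal D_2=\{j:\lambda_j=0\}.$$
For small $\pi>0$ and $j\ge1$, let $\Pr(L=j,S=1)=\pi$. Let $\Pr(L=j,S=0)$ equal $\lambda_j\pi$ if $\lambda_j>0$, and $\pi$ otherwise. Stratum 0 receives the remaining mass in each source.

Draw $A$, $\epsilon$, $C$ and $(L,S)$ independently, with $e=\Pr(A=1)=1-\omega$. Set $\alpha_j=2x_0$ and $\beta_j=1$. In the RCT, let $\mu_0=-2x_0$ in stratum 1 and $\mu_0=-4x_0$ elsewhere. In the RWD, let $\mu_0=0$ in stratum 0 and $\mu_0=2x_0$ elsewhere. Define $G$ by
$$W(t)=1+(K-1)\nu((-\infty,t]),\qquad t\le\tau_F,$$
and spread its remaining mass $\kappa$ continuously beyond $\tau_F$.

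Consider the two groups
$$\Omega_1=\{S=1,L=1,A=1\},\qquad \Omega_0=\{S=0,L=0\}.$$
In both, $Y=\epsilon$. All other RCT patients have $Y<-x_0$ and are never censored. All other RWD patients have $Y>x_0$ and $W(Y)=K$. Also $B=\pi e(1-e)I_d$ and $J=B\operatorname{diag}(\lambda)$, so the law belongs to $\mathcal P$. We let $\pi\to0$.

*Step 2: the two covariances.* On the support of $\nu$, the RCT risk set lies in $\Omega_1$. There, the only nonzero entry of $D(t)$ is $D_{11}(t)=\pi e(1-e)^2u(t)$. With (16), this gives (21).

Now apply the right side of (15) to $f=\phi_1+\phi_0$. The first term is
$$B\operatorname{diag}\{g(0)+K\lambda_1,\,1+K\lambda_2,\dots,1+K\lambda_d\}.$$
The second term is $O(\pi^2)$, because $m_f=O(\pi)$ and $\bar F\ge\Pr(\Omega_0)\Pr(\epsilon>t^*)$ on the support of $\nu$. This gives (22).

*Step 3: perturbing the outcomes.* Let $a_*$ minimize $g$. Since $(K-1)\int k_x(a)\,d\nu=E[(\epsilon-a)^2\{W(\epsilon)-1\}]$, we have
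$$E[(\epsilon-a_*)\{W(\epsilon)-1\}]=0.\tag{24}$$
Put
$$\zeta=a_*+W(\epsilon)(\epsilon-a_*),\qquad v=1+E[(\epsilon-a_*)^2\{W(\epsilon)-1\}].$$
Then $g_*=(1-e)v+e$. By (24), $E\zeta=0$ and $E(\zeta\epsilon)=v$.

Define $s^0_j$ to be zero outside stratum $j$, and inside it set
$$s_j^0=\begin{cases}(A-e)\{A\zeta+(1-A)\epsilon\}/g_*,&S=1,\ j=1,\\ 0,&S=0,\ j\in\mathcal D_2,\\ (A-e)\epsilon,&\text{otherwise.}\end{cases}$$
Under $(1+\theta^\top s^0)\,dP$, the law of $Z$ is unchanged and $C$ remains independent with law $G$. In the first and third cases, the difference between the arm means increases by exactly $\theta_j$. In the second case it is unchanged. So this is a path, along which $\alpha$ becomes $\alpha+\theta$ and $\beta_j$ becomes $\beta_j-\theta_j$.

*Step 4: hiding the perturbation in the censoring times.* We now exchange censoring times between $\Omega_1$ and $\Omega_0$. Define
$$\varrho(t)=E\{W(\epsilon)(\epsilon-a_*)I(\epsilon>t)\},\qquad \chi=\frac{I(C\le t^*<Y)\,\varrho(C)}{\Pr(\epsilon>t^*)}.$$
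Keep $s_j=s_j^0$ for $j\ge2$, and put
$$s_1=s_1^0-\frac{1-e}{g_*}\,\chi\,\Big\{I(\Omega_1)-\frac{\Pr(\Omega_1)}{\Pr(\Omega_0)}I(\Omega_0)\Big\}.$$

The function $G$ is constant on $[t^*,\tau_F]$, and $WG=W-1$. Therefore (24) gives
$$E\{\varrho(C)I(C\le t^*)\}=E\{W(\epsilon)G(\epsilon)(\epsilon-a_*)\}=0.$$
Thus $E(\chi\mid Z,Y)=0$. Also $\chi=0$ when $\delta=1$. It follows that the added term does not change the law of $(Z,Y,\delta)$.

Under $P$, the pair $(Y,C)$ has the same law in $\Omega_1$ as in $\Omega_0$. So the added term does not change the law of $(Y,C)$ either. Conditions (H1) and (H2) depend only on these two laws. Hence $(1+\theta^\top s)\,dP$ is also a path, with $\alpha(P_\theta)=\alpha+\theta$.

*Step 5: the information.* The observed-data score is $E(s\mid Z,T,\delta)$. Take a patient in $\Omega_1$ who is censored at time $t$, so that $t\le t^*$. The conditional means of $\zeta$ and $\chi$ are
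$$a_*+\frac{\varrho(t)}{\Pr(\epsilon>t)}\qquad\text{and}\qquad\frac{\varrho(t)}{\Pr(\epsilon>t)}.$$
Their difference does not depend on $t$. The observed score on $\Omega_1$ is therefore
$$\frac{1-e}{g_*}\{a_*+\delta W(\epsilon)(\epsilon-a_*)\}.$$
The expression in braces has second moment $-a_*^2+E\{W(\epsilon)(\epsilon-a_*)^2\}=v$. So stratum 1 of the RCT contributes information
$$\pi\{e(1-e)^2v+(1-e)e^2\}/g_*^2=\pi e(1-e)/g_*.$$

Each RCT stratum $j\ge2$ contributes $\pi e(1-e)$. In an RWD stratum $j\ge1$, all censoring precedes all failures, so the observed score is $\delta s_j^0$ and the contribution is $\kappa\lambda_j\pi e(1-e)$. On $\Omega_0$ the score is $O(\pi)$, and the contribution is $O(\pi^2)$.

Different components of $s$ are supported on disjoint sets of values of $Z$. The information matrix $\mathcal I$ is thus diagonal and satisfies (23).

The observed-data densities are linear in $\theta$ with bounded score, so they are differentiable in quadratic mean. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator of $\alpha+\theta$ is $N(0,\mathcal I^{-1})$ convolved with another law. Hence $V\succeq\mathcal I^{-1}$. ∎

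### Proof of Proposition 3.1

By Le Cam's third lemma, an asymptotically linear estimator is regular along a path if and only if $E_\theta\xi=\alpha(P_\theta)-\alpha$. Both sides are linear in $\theta$.

Given a path, let $P'_\theta$ be the product of $G$ and the law of $(Z,Y)$ under $P_\theta$. This is a path with independent censoring and the same $\alpha(P_\theta)$. By (H2), each of $(Z,Y,\delta)$ and $(Y,C)$ has the same law under $P_\theta$ as under $P'_\theta$. So (5) gives $E_\theta\xi=E'_\theta\xi$, which proves the first claim.

The influence functions (14) and (19) have the form (5). Their martingale terms have mean zero under $P'_\theta$. By (H1) and the definition of $R$,
$$E'_\theta\phi_1=B\{\alpha(P_\theta)-\alpha\},\qquad E'_\theta\phi_0=J\{\alpha(P_\theta)-\alpha\}.$$
The required identity follows for each of the three estimators. ∎

### Proof of Theorem 3.1

Since $Jb=0$, we have $(B+J)^{-1}q=b$ and $b^\top\phi_0=0$. Thus $q^\top\hat\alpha$ has influence function $\xi_{b^\top\phi_1}$. Subtracting (16) from (15) gives (6).

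If $\epsilon$ is independent of $Z$, then $E(\epsilon Y^2\mid Z)=2E(Y\mid Z)+E\epsilon^3$. Since $E\phi_1=0$, Fubini's theorem gives
$$\int t\,b^\top m(t)\,dt=\tfrac12E(b^\top\phi_1Y^2)=b^\top B\alpha=q^\top\alpha\ne0.$$
The function $m$ is right-continuous and vanishes outside the range of $Y$ in the RCT. So $b^\top m$ is nonzero on an interval inside that range. On this interval $\bar F>\bar F_1>0$ and $W$ is strictly increasing. Hence (6) is positive. ∎

### Proof of Theorem 3.2

For small $\eta$, put $y=\{(1-\eta)/\eta\}^{1/2}$. Let $\epsilon=y$ with probability $\eta$, and $\epsilon=-1/y$ otherwise. Let $\nu$ spread mass $\sqrt\eta$ uniformly on $[-3,-2]$ and the rest uniformly on $[0,1]$. Then $g_r=1+c\sqrt\eta$ and
$$g(a)=1+c\{\sqrt\eta(1+a^2)+(1-\sqrt\eta)\eta(y-a)^2\}.$$
Minimizing gives
$$g_*=1+c\sqrt\eta+c\,\frac{(1-\sqrt\eta)(1-\eta)}{1+\sqrt\eta(1-\sqrt\eta)}.$$
As $\eta\to0$,
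$$g_r\to1,\qquad g(0)\to1+c,\qquad g_*\to1+c.\tag{25}$$
The theorem follows from (21) and (23). The path leaves $\mathcal D_1,\mathcal D_2,G$ and the law of $Z$ fixed, so knowledge of them does not affect the bound. ∎

### Proof of Theorem 3.3

Apply (15) to (18) and discard the subtracted term. We have $\phi_1\phi_0^\top=0$ and $E\{\phi_0\phi_0^\top W(Y)\}\preceq KJ$. Therefore
$$\widetilde V\preceq(H^{-1}+\kappa J)^{-1}.\tag{26}$$
Lemma A.2 now gives (7).

Since $J\succeq\lambda_1B\succeq\lambda_1V_{rct}^{-1}$, inequality (7) bounds $\rho(\widetilde V)$ by the right side of (8). At any given $P$, condition (H4) can be met by taking $\hat\mu,\hat e$ to be the fixed functions belonging to $P$. So the same bound holds for $\rho^*(P)$. Theorem 3.2 supplies the matching lower bound, and the last assertion follows. ∎

### Proof of Theorem 3.4

Choose linear coordinates in which $B=I_d$ and $J=\Lambda=\operatorname{diag}(\lambda)$. This does not change $\mathcal E$. By (15) and (16),
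$$V_{int}\preceq(I_d+\Lambda)^{-1}(V_{rct}+\Delta+K\Lambda)(I_d+\Lambda)^{-1}.$$
Hence
$$\mathcal E(V_{int})\le\sum_j\Big[(V_{rct})_{jj}\Big\{\frac1{(1+\lambda_j)^2}-1\Big\}+\frac{\Delta_{jj}+K\lambda_j}{(1+\lambda_j)^2}\Big].$$
Using $(V_{rct})_{jj}\ge1$ and $\operatorname{tr}\Delta\le c$ gives the upper bound in (9). Equations (21), (22) and (25) give the lower bound.

For (10), put $N=\kappa H^{1/2}\Lambda H^{1/2}$. Its eigenvalues are those of $\kappa\Lambda^{1/2}H\Lambda^{1/2}$, which dominates $\kappa\Lambda$ because $H\succeq I_d$. By (26),
$$\operatorname{tr}(H-\widetilde V)\ge\operatorname{tr}\{HN(I_d+N)^{-1}\}\ge\operatorname{tr}\{N(I_d+N)^{-1}\}\ge\sum_j\frac{\kappa\lambda_j}{1+\kappa\lambda_j}.$$
Together with $\operatorname{tr}(H-V_{rct})\le c$, this bounds $\mathcal E(\widetilde V)$ by the right side of (10). When $\lambda_1=0$, equations (21), (23) and (25) give the matching lower bound for all regular estimators. ∎

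### Proof of Theorem 3.5

*Upper bounds.* Take $b$ and $h$ as in Lemma A.2, and put $q=Bb$ and $x_t=t-E(Y\mid Z)$. Conditioning on $Z$ within the risk set gives
$$b^\top D(t)b\ge E\{h^2u(x_t)\}.\tag{27}$$
By (16), $q^\top V_{rct}q=1+\int b^\top Db\,dW$.

Let $\gamma=\Gamma_c(0)\ge1$. Then $k_x(0)-u(x)\le(\gamma-1)\{c^{-1}+u(x)\}$ for all $x$. The ratio inside the expectation in (20) equals $k_{x_t}(0)-u(x_t)$. So (20), (27) and $Eh_\pm^2\le\omega$ give
$$\frac{(b^\top m)^2}{\bar F_1}\le(\gamma-1)\Big(\frac\omega c+b^\top Db\Big).$$
Integrating and using (6) yields $q^\top V_{int}q\le\gamma\,q^\top V_{rct}q$.

Now let $\gamma=\Gamma_{K-1}(a)$, noting that $K-1=c/\omega$. Then $k_x(a)\le(\gamma-1)/(K-1)+\gamma u(x)$. By (19), the martingale isometry and (27), the asymptotic variance of $q^\top\hat\alpha^{(a)}$ is at most
$$1+\int E\{h^2k_{x_t}(a)\}\,dW\le\gamma+\gamma\int b^\top Db\,dW=\gamma\,q^\top V_{rct}q.$$

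*Lower bounds.* By Lemma A.3, the suprema in (11) and (12) are at least $g(0)/g_r$ and $g_*/g_r$, respectively, for every $\nu$ allowed there. Both ratios are at least one.

Let $\bar x$ be the upper endpoint of $\epsilon$. For $x<\bar x$, both $u(x)$ and the coefficients of the quadratic $k_x$ are right-continuous in $x$. We may therefore also use any $\nu$ with finite support in $(-\infty,\bar x)$, by spreading each atom over a short interval to its right and passing to the limit. Single atoms give the lower bound in (11).

For (12), take $1\le\gamma<\min_a\Gamma_c(a)$. For $x<\bar x$, define the strictly convex quadratic
$$Q_x(a)=1+ck_x(a)-\gamma\{1+cu(x)\}.$$
The compact intervals $\{a:Q_x(a)\le0\}$ have empty intersection. By Helly's theorem on the line, there are $x,x'$ whose intervals are disjoint. Thus $\max(Q_x,Q_{x'})$ has a positive minimum.

At the minimizer, some convex combination of the active quadratics has derivative zero. That combination is then positive everywhere. Its weights define a measure $\nu$ on $\{x,x'\}$ with $g_*>\gamma g_r$. Letting $\gamma\uparrow\min_a\Gamma_c(a)$ completes the proof. ∎

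### Proof of (13)

Let $\ell(x)$ and $v(x)$ be the mean and variance of a standard normal $\epsilon$ given $\epsilon>x$. Then
$$\Gamma_c(a)-1=\sup_x\frac{\{\ell(x)-a\}^2}{v(x)+\{c\Pr(\epsilon>x)\}^{-1}}.$$
The expansion of Mills' ratio gives $\ell(x)=x_++O(1)$ and $1/v(x)=O(1+x_+^2)$, with $v(x)\sim x^{-2}$ as $x\to\infty$.

Put $x_c=(2\log c)^{1/2}$ and $a=yx_c$, and fix $\varepsilon>0$. The second term in the denominator is negligible uniformly over $x\le(1-\varepsilon)x_c$. The whole ratio tends to zero uniformly over $x\ge(1+\varepsilon)x_c$. In between, it is at most $\{\ell(x)-a\}^2/v(x)$. Hence
$$x_c^{-4}\,\Gamma_c(yx_c)\to\max_{0\le z\le1}z^2(z-y)^2.$$
These functions of $y$ are convex and the limit is coercive, so their minima converge. The limit equals $1$ at $y=0$. On $[0,2]$ it equals $\max\{y^4/16,(1-y)^2\}$, and its minimum is $(\sqrt2-1)^4$, at $y=2(\sqrt2-1)$. ∎
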